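# A Short Convergence Proof for Proximal Newton Graph Laplacian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a sparse graph Laplacian by maximum likelihood with the minimax concave penalty (MCP) is a nonconvex constrained problem. Medvedovsky, Treister, and Routtenberg proposed a proximal Newton method for it, and their main theorem states that all limit points of the iterates are stationary. Their proof uses four lemmas and requires the eigenvalues of the approximate Hessians to exceed $1/\gamma$, where $\gamma$ is the MCP parameter. We derive the theorem from one elementary inequality, which places the Newton model between the tangent plane of the objective and a paraboloid. The proof needs no assumption on the data and also allows eigenvalues equal to $1/\gamma$. An example on four vertices shows that this threshold cannot be lowered.

## 1 INTRODUCTION

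Dependencies in networked data are often described by a weighted graph that must itself be learned from samples. A standard approach fits a Gaussian model whose precision matrix is the graph Laplacian (Egilmez et al., 2017). Under Laplacian constraints the $\ell_1$ penalty can produce dense graphs (Ying et al., 2020), so concave penalties such as the MCP (Zhang, 2010) are used instead.

Proximal Newton methods are well established for convex penalties (Hsieh et al., 2014; Lee et al., 2014). Medvedovsky, Treister, and Routtenberg (2024), cited below as MTR, extended them to Laplacian estimation with the MCP, keeping both the penalty and the constraints in each subproblem. Their Theorem 2 asserts that every limit point of the method is stationary. Its proof has four parts:

1. Spectral bounds on a level set, under a condition on the data.
2. A fixed-point lemma, based on the optimality conditions of the subproblem.
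3. A sufficient-decrease estimate, based on second-order expansions of the likelihood and the penalty.
4. A proof that the directions tend to zero, followed by a limit in the optimality conditions.

**Contribution.** We replace these four parts by a two-sided bound on the Newton model (Lemma 1) and a short argument by contradiction. The optimality of the Newton direction is used only to compare its model value with the values at two feasible points. We need no spectral bounds on the iterates and no Hessian or Lipschitz constant for the likelihood. We also need no optimality conditions for the subproblem, and we never show that the directions tend to zero. The proof uses only elementary calculus.

One hypothesis needs comment. The displayed statement in MTR asks only for a positive lower bound $\lambda_{\min}$ on the eigenvalues of the approximate Hessians. The sentence after it, and Lemma 3 in its proof, require $\lambda_{\min}>1/\gamma$. We prove the theorem for $\lambda_{\min}\ge 1/\gamma$ and show that it is false for every smaller bound. Our proof therefore covers the whole range in which the statement is true.

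**Organization and notation.** Section 2 sets up the problem, and Section 3 describes the iteration and states the results. Section 4 compares the argument with earlier work, and Section 5 concludes. The convergence proof is in Appendix A. Appendices B and C contain the counterexample and some complements, and the convergence proof does not depend on them.

We write $\mathcal S^p$ for the real symmetric $p\times p$ matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\mathbf 1$ for the all-ones vector. Approximate Hessians are symmetric $p^2\times p^2$ matrices acting on vectorized $p\times p$ matrices.

## 2 PROBLEM FORMULATION

We state the estimation problem in Subsection 2.1. In Subsection 2.2 we note that its objective is smooth on the feasible set, and we define stationarity.

### 2.1 The Penalized Likelihood

The graph Laplacians on $p\ge2$ vertices form the closed convex set
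$$
\mathcal F=\{L\in\mathcal S^p:\ L\mathbf 1=0,\ \ L_{ij}\le 0\text{ for } i\ne j\}.
$$
Each $L\in\mathcal F$ is positive semidefinite and is determined by its edge weights $w_{ij}=-L_{ij}\ge0$, $i<j$. Let $S$ be the empirical covariance matrix, let $J=\mathbf 1\mathbf 1^T/p$, and set
$$
f(L)=\operatorname{Tr}(LS)-\log\det(L+J)
$$
on the open set $\mathcal D=\{L\in\mathcal S^p: L+J\succ0\}$, with $f=+\infty$ elsewhere. For $\lambda\ge0$ and $\gamma>0$, define
$$
\phi(w)=\int_0^w\max\{\lambda-x/\gamma,\,0\}\,dx,\qquad w\in\mathbb R .
$$
The MCP is the function $x\mapsto\phi(|x|)$, and the problem is
$$
\underset{L\in\mathcal F}{\text{minimize}}\quad f(L)+\sum_{i\ne j}\phi(|L_{ij}|). \tag{1}
$$

### 2.2 Smoothness and Stationarity

On $\mathcal F$ we have $|L_{ij}|=-L_{ij}$ for $i\ne j$. Hence the objective of (1) agrees on $\mathcal F$ with
$$
F=f+\rho,\qquad \rho(L)=\sum_{i\ne j}\phi(-L_{ij}).
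$$
The function $\rho$ is continuously differentiable on $\mathcal S^p$ and nonnegative on $\mathcal F$. In particular, $F$ is continuously differentiable on $\mathcal D$. The method evaluates the penalty only on $\mathcal F$, so this rewriting does not change it.

A point $L\in\mathcal F\cap\mathcal D$ is *stationary* for (1) if
$$
\langle\nabla F(L),Y-L\rangle\ge0\qquad\text{for all }Y\in\mathcal F. \tag{2}
$$
In terms of edge weights, (2) says that $\partial F/\partial w_{ij}\ge0$, with equality when $w_{ij}>0$. These are the Karush–Kuhn–Tucker conditions of (1). Writing them with the subdifferential $[-\lambda,\lambda]$ of the MCP at zero, as MTR do, gives the same points, because $\phi'(0)=\lambda$ is the largest element of that interval.

## 3 METHOD AND RESULTS

Subsection 3.1 recalls the iteration of MTR. Subsection 3.2 states the convergence theorem, and Subsection 3.3 shows that its hypothesis is sharp.

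### 3.1 The Proximal Newton Iteration

The method starts at $L_0\in\mathcal F\cap\mathcal D$. Membership in $\mathcal D$ is needed for $\nabla f(L_0)$ to exist. Given a positive definite approximate Hessian $M_t$, the Newton model is
$$
G_t(\Delta)=\langle\nabla f(L_t),\Delta\rangle+\tfrac12\langle\Delta,M_t\Delta\rangle+\rho(L_t+\Delta)-\rho(L_t). \tag{3}
$$
This is the model of MTR minus the constant $F(L_t)$, so $G_t(0)=0$. The direction is
$$
\Delta_t\in\operatorname{argmin}\{G_t(\Delta):\ L_t+\Delta\in\mathcal F\}. \tag{4}
$$
A minimizer exists because $G_t$ is continuous and coercive on this closed set. If $0$ is a minimizer, we take $\Delta_t=0$. This convention is automatic when $M_t\succ\gamma^{-1}I$, since $G_t$ is then strictly convex.

The next iterate is $L_{t+1}=L_t+\alpha_t\Delta_t$, where $\alpha_t$ is found by Armijo backtracking (Armijo, 1966). That is, for fixed $\sigma,\beta\in(0,1)$, it is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
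$$
F(L_t+\alpha\Delta_t)\le F(L_t)-\sigma\alpha s_t,\qquad\text{where } s_t=-\langle\nabla F(L_t),\Delta_t\rangle. \tag{5}
$$
MTR name Armijo's rule without displaying the test, and (5) is its classical form. Appendix C shows that the proof also covers the other usual forms, including the quadratic decrease that appears in their analysis.

### 3.2 Convergence

The following is Theorem 2 of MTR, extended to the endpoint $\lambda_{\min}=1/\gamma$. It is proved in Appendix A.

**Theorem 1.** *Suppose that $\lambda_{\min}I\preceq M_t\preceq\lambda_{\max}I$ for all $t$, with $\lambda_{\min}\ge1/\gamma$. Then every linesearch terminates, $F(L_t)$ is nonincreasing, and every limit point of $\{L_t\}$ is a stationary point of (1).*

The proof rests on the two bounds of Lemma 1. The upper bound shows that, near a nonstationary point, the minimum of the model is below a fixed negative number. The lower bound shows that the slope of $F$ along $\Delta_t$ is below the same number. Each visit near that point then lowers $F$ by a fixed amount, which can happen only finitely often.

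As in MTR, the statement concerns limit points. We do not claim convergence of the whole sequence of iterates.

### 3.3 Sharpness of the Eigenvalue Bound

Positive definiteness of the matrices $M_t$ is not enough, even when they are arbitrarily close to $\gamma^{-1}I$. The construction is given in Appendix B.

**Theorem 2.** *Let $\gamma>0$ and $\epsilon,\sigma,\beta\in(0,1)$. There is an instance of (1) with $p=4$ for which both of the following occur, using approximate Hessians with eigenvalues in $[(1-\epsilon)/\gamma,\,(1+\epsilon)/\gamma]$.*

*(a) There is an infinite bounded run of (4)–(5) in which each subproblem has a unique solution, each linesearch terminates, and $F$ strictly decreases, but no limit point is stationary.*

*(b) There is a nonstationary $L\in\mathcal F\cap\mathcal D$ at which every solution $\Delta$ of (4) satisfies $F(L+\alpha\Delta)>F(L)$ for all $0<\alpha\le1$.*

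By part (b), no other monotone linesearch along $\Delta_t$ can remove the hypothesis of Theorem 1.

## 4 MORE RELATED WORKS

**Proximal methods with a linesearch.** The only proof of the theorem that we know of is that of MTR, which builds on Hsieh et al. (2014). When $\lambda_{\min}>1/\gamma$, a second route is to move the term $\|L\|^2/(2\gamma)$ from $f$ to $\rho$, making the penalty convex. One can then adapt results for convex penalties (Tseng and Yun, 2009; Bonettini et al., 2016; Ochs et al., 2019) to the log-determinant barrier.

That route keeps most of the original machinery. For example, Theorem 4.1 of Bonettini et al. uses strong convexity of the subproblem, continuity of its solution in the point and the metric, and a fixed-point characterization of stationarity. It then extracts further subsequences to show that the directions vanish. Appendix A needs none of these steps, and it applies at $\lambda_{\min}=1/\gamma$, where strong convexity can fail. Hamana and Narushima (2026) treat weakly convex penalties for a different algorithm, assuming a Lipschitz gradient and a strongly convex proximal subproblem.

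**Feasible direction methods.** The linesearch part of our argument is classical. In the terminology of Bertsekas (1999, Section 2.2), Lemma 1 shows that the directions are gradient related. We write out the remaining step in full, using the principle of uniform decrease near a nonstationary point (Polak, 1971). Working with subproblem values rather than optimality conditions is familiar from inexact methods, such as that of Birgin et al. (2003) for convex quadratic models. What we add is the observation that the MCP model admits this direct treatment, together with the exact threshold at which it does.

**Penalties on Laplacians.** Removing absolute values by means of the sign constraints is a known device, used for the $\ell_1$ norm by Egilmez et al. (2017) and for concave penalties by Ying et al. (2020). The remainder estimate (8) below is standard, and an equivalent expansion appears in the sufficient-decrease proof of MTR. Zhang et al. (2024) solve the MCP problem by a different, difference-of-convex algorithm.

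## 5 CONCLUSION

When $M_t\succeq\gamma^{-1}I$, the quadratic term of the Newton model compensates for the concavity of the MCP, and the model lies above the tangent plane of the objective. Together with a quadratic upper bound, this is enough to prove the convergence theorem of MTR. For any smaller eigenvalue bound, the theorem already fails on four vertices.

---

# Supplementary Materials

## A PROOF OF THEOREM 1

We bound the model in Subsection A.1 and deduce the theorem in Subsection A.2.

### A.1 Bounds on the Model

**Lemma 1.** *If $\gamma^{-1}I\preceq M_t\preceq\lambda_{\max}I$, then for every $\Delta\in\mathcal S^p$,*
$$
\langle\nabla F(L_t),\Delta\rangle\ \le\ G_t(\Delta)\ \le\ \langle\nabla F(L_t),\Delta\rangle+\tfrac12\lambda_{\max}\|\Delta\|^2. \tag{6}
$$

*Proof.* Put $E=\rho(L_t+\Delta)-\rho(L_t)-\langle\nabla\rho(L_t),\Delta\rangle$. By (3),
$$
G_t(\Delta)=\langle\nabla F(L_t),\Delta\rangle+\tfrac12\langle\Delta,M_t\Delta\rangle+E. \tag{7}
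$$
Since $\phi'$ is nonincreasing and $\gamma^{-1}$-Lipschitz, $\phi(w+h)-\phi(w)-\phi'(w)h$ lies in $[-h^2/(2\gamma),\,0]$. Summing over the off-diagonal entries gives
$$
-\frac1{2\gamma}\sum_{i\ne j}\Delta_{ij}^2\ \le\ E\ \le\ 0. \tag{8}
$$
Inserting (8) and the bounds on $M_t$ into (7) gives (6). ∎

### A.2 Convergence

*Proof of Theorem 1.* Let $L_t\in\mathcal F\cap\mathcal D$. If $\Delta_t=0$, then $\alpha=1$ satisfies (5). Otherwise (6) gives $s_t\ge-G_t(\Delta_t)>0$, so (5) holds for all small $\alpha$ by the definition of the derivative. By induction, every linesearch terminates, the iterates stay in $\mathcal F\cap\mathcal D$, and $F(L_t)$ is nonincreasing.

Let $L_t\to\bar L$ along an infinite index set $T$. Then $\bar L\in\mathcal F$. Also $\bar L\in\mathcal D$, since otherwise $\det(L_t+J)\to0$ and $F(L_t)\to+\infty$ along $T$. By continuity and monotonicity, the whole sequence $F(L_t)$ converges to $F(\bar L)$. Suppose that $\bar L$ is not stationary.

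*The slopes stay away from zero.* Take $Y\in\mathcal F$ violating (2) at $\bar L$. After moving $Y$ toward $\bar L$ along the segment joining them, we have, for some $\eta>0$,
$$
\langle\nabla F(\bar L),Y-\bar L\rangle+\tfrac12\lambda_{\max}\|Y-\bar L\|^2<-\eta .
$$
By continuity, the same holds with $L_t$ in place of $\bar L$ for large $t\in T$. The lower bound in (6), the minimality of $\Delta_t$, and the upper bound in (6) now give
$$
-s_t\ \le\ G_t(\Delta_t)\ \le\ G_t(Y-L_t)\ <\ -\eta. \tag{9}
$$

*The directions are bounded.* From $G_t(\Delta_t)\le0$ and $\rho(L_t+\Delta_t)\ge0$ we get
$$
\tfrac1{2\gamma}\|\Delta_t\|^2\le\|\nabla f(L_t)\|\,\|\Delta_t\|+\rho(L_t).
$$
The coefficients on the right converge along $T$, so there is $R>0$ with $\|\Delta_t\|\le R$ for all $t\in T$.

*One fixed step passes the test.* Choose a ball in $\mathcal D$, centered at $\bar L$, on which any two values of $\nabla F$ differ by at most $(1-\sigma)\eta/R$. Fix $\bar\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $\bar\alpha R$ is less than its radius. For large $t\in T$, the ball contains both $L_t$ and $L_t+\bar\alpha\Delta_t$. The mean value theorem and (9) give
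$$
F(L_t+\bar\alpha\Delta_t)-F(L_t)\ \le\ -\bar\alpha s_t+\bar\alpha(1-\sigma)\eta\ \le\ -\sigma\bar\alpha s_t .
$$
Hence $\alpha_t\ge\bar\alpha$, and $F(L_{t+1})\le F(L_t)-\sigma\bar\alpha\eta$ for infinitely many $t$. This contradicts the convergence of $F(L_t)$. ∎

## B PROOF OF THEOREM 2

We construct a segment of nonstationary weighted 4-cycles that the iteration cannot leave. It suffices to take $\gamma=\lambda=1$. Indeed, replacing $(L,S,\lambda,M_t)$ by $(\sqrt\gamma L,\ S/\sqrt\gamma,\ 1/\sqrt\gamma,\ M_t/\gamma)$ gives an instance with parameter $\gamma$. This substitution changes $F$ on $\mathcal F$ by a constant and preserves the model values.

### B.1 The Instance

Let $A$, $B$, $C$ be the unit-weight Laplacians of the matchings $\{12,34\}$, $\{14,23\}$, $\{13,24\}$. Take $S=\frac{3+\epsilon}{4}C$, which is the empirical covariance of two samples proportional to $(1,0,-1,0)$ and $(0,1,0,-1)$.

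The matrix $aA+bB+cC$ has the eigenvectors $(1,-1,1,-1)$, $(1,1,-1,-1)$, $(1,-1,-1,1)$, with eigenvalues $2(a+b)$, $2(b+c)$, $2(a+c)$. Also $\operatorname{Tr}(AC)=\operatorname{Tr}(BC)=4$ and $\operatorname{Tr}(C^2)=8$. For $a,b,c\in[0,1]$ it follows that
$$
\begin{aligned}
F(aA+bB+cC)={}&(7+\epsilon)(a+b)+(10+2\epsilon)c-2(a^2+b^2+c^2)\\
&-\log\big(8(a+b)(b+c)(a+c)\big).
\end{aligned}
$$
Consider the points $L(u)=aA+bB$ with $a=\frac14+u$, $b=\frac14-u$, and $|u|<\frac14$. There the partial derivatives with respect to $a,b,c$ are $g(a)$, $g(b)$, $h$, where
$$
g(x)=5+\epsilon-4x-\frac1x,\qquad h=10+2\epsilon-\frac1a-\frac1b .
$$
The function $g$ is strictly increasing on $(0,\frac12)$. Hence $F(L(u))$ is even in $u$, and its derivative $g(a)-g(b)$ has the sign of $u$. At the endpoints $A/2$ and $B/2$ of the segment, $F=+\infty$.

At $u=0$ we have $g(a)=g(b)=\epsilon$ and $h=2+2\epsilon$. Fix $\bar u\in(0,\frac14)$ such that all three derivatives are positive for $|u|\le\bar u$. No such $L(u)$ is stationary, because taking $Y=bB$ in (2) gives $-a\,g(a)<0$.

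### B.2 The Newton Directions

Let $L=L(u)$ with $0\le u\le\bar u$. For negative $u$, exchange the roles of $A$ and $B$. For a matrix $X$, put
$$
\bar a(X)=-\tfrac14(X_{12}+X_{21}+X_{34}+X_{43}),
$$
and define $\bar b(X)$ and $\bar c(X)$ in the same way from the other two matchings.

The vertex permutations $(12)(34)$ and $(13)(24)$ preserve $F$ and $L$, and the two edges of each matching are exchanged by one of them. Those two edges therefore have equal partial derivatives. So, for symmetric $\Delta$ with $\Delta\mathbf 1=0$,
$$
\langle\nabla F(L),\Delta\rangle=g(a)\,\bar a(\Delta)+g(b)\,\bar b(\Delta)+h\,\bar c(\Delta).
$$
Set $\kappa=g(b)/a\in(0,4\epsilon]$, and define the approximate Hessian $M$ by
$$
\langle\Delta,M\Delta\rangle=\|\Delta\|^2+2\kappa\,\bar a(\Delta)\,\bar b(\Delta).
$$
By Cauchy–Schwarz, $\bar a(\Delta)^2+\bar b(\Delta)^2\le\frac14\|\Delta\|^2$. Hence the eigenvalues of $M$ lie in $[1-\epsilon,1+\epsilon]$.

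Relations (7) and (8) hold for any approximate Hessian. Let $G$ be the model at $L$, and let $Z\in\mathcal F$. Expanding, and using $\kappa a=g(b)$ and $L_{ii}=\frac12$, we obtain
$$
G(Z-L)\ \ge\ -a\,g(a)+\big(g(a)-\kappa b\big)\bar a(Z)+\kappa\,\bar a(Z)\bar b(Z)+h\,\bar c(Z)+\tfrac12\sum_i\big(Z_{ii}-\tfrac12\big)^2 .
$$
Equality holds when all edge weights of $Z$ are at most $1$, because $\phi(w)=w-w^2/2$ on $[0,1]$.

The coefficient $g(a)-\kappa b=g(a)-g(b)b/a$ is positive for $u>0$ and zero for $u=0$. Thus the last four terms are nonnegative, and all of them vanish at $Z=B/2$. For $u>0$, they vanish only if $\bar a(Z)=\bar c(Z)=0$ and every $Z_{ii}=\frac12$. So $Z=B/2$ is the unique minimizer. For $u=0$, the same reasoning shows that the minimizers are exactly $A/2$ and $B/2$.

### B.3 The Iterates

At $u=0$, both possible directions run along the segment, on which $F$ is strictly increasing in $|u|$. This proves (b).

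If $L_t=L(u_t)$ with $0<|u_t|\le\bar u$, the direction points to the farther endpoint of the segment, so it is a descent direction. The linesearch therefore terminates and strictly decreases $F$. Hence $L_{t+1}=L(u_{t+1})$ with $|u_{t+1}|<|u_t|$. Since $F=+\infty$ at the endpoint, the unit step is rejected, and
$$
u_{t+1}=(1-\beta^k)u_t\pm\beta^k/4\qquad\text{for some integer }k\ge1.
$$
These are countably many invertible affine maps, so only countably many values of $u_0$ can ever reach $0$. Choose any other $u_0\in(0,\bar u]$. The run is then infinite and stays in the compact set $\{L(u):|u|\le\bar u\}$, which contains no stationary point. This proves (a). ∎

## C COMPLEMENTS TO THEOREM 1

### C.1 Other Forms of Armijo's Test

Replace $s_t$ in the test (5) by a number $r_t$ with $0\le r_t\le s_t$. Any step that passes (5) also passes the new test. Termination, monotonicity, and the bound $\alpha_t\ge\bar\alpha$ in Appendix A are therefore unchanged. The final contradiction persists provided that (9) keeps $r_t$ away from zero along $T$. This covers three common choices. In the last two we assume, as MTR do, that $\mu=\lambda_{\min}-1/\gamma>0$.

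1. **Model decrease:** $r_t=-G_t(\Delta_t)$. Both requirements follow from (6) and (9).

2. **Quadratic decrease**, as in Lemma 3 of MTR: $r_t=\mu\|\Delta_t\|^2$. The derivative of $\alpha\mapsto G_t(\alpha\Delta_t)$ at $\alpha=1$ is nonpositive by minimality. It is at least $-s_t+\mu\|\Delta_t\|^2$, because $\nabla\rho$ is $\gamma^{-1}$-Lipschitz. Hence $r_t\le s_t$. Moreover, (9) gives $\|\nabla F(L_t)\|\,\|\Delta_t\|>\eta$, and $\nabla F(L_t)$ is bounded along $T$.

3. **The test of Tseng and Yun (2009)**, based on $d_t=\rho(L_t)-\rho(L_t+\Delta_t)-\langle\nabla f(L_t),\Delta_t\rangle$. By (8) and the previous item, $s_t\le d_t\le Ks_t$ with $K=1+1/(2\gamma\mu)$. So $r_t=d_t/K$ meets both requirements. Equivalently, this test may be used with any positive Armijo constant below $1/K$.

### C.2 Existence of Limit Points

Theorem 1 makes no assumption on $S$. MTR additionally assume that $v=\min_{i<j}(S_{ii}+S_{jj}-2S_{ij})>0$, and their level-set estimate then shows that limit points exist. For completeness, we repeat it. For $L\in\mathcal F\cap\mathcal D$,
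$$
\operatorname{Tr}(LS)=\sum_{i<j}w_{ij}(S_{ii}+S_{jj}-2S_{ij})\ge\tfrac v2\operatorname{Tr}L,\qquad \det(L+J)\le(\operatorname{Tr}L)^{p-1}.
$$
Therefore $\frac v2\operatorname{Tr}L_t-(p-1)\log\operatorname{Tr}L_t\le F(L_0)$ for all $t$. The traces of the positive semidefinite matrices $L_t$ are thus bounded, so $\{L_t\}$ has a limit point, which is stationary by Theorem 1.
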